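# Unbiased Estimating Equations for Linear Mixed Effects Models with Many Fixed Effects Under MAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted maximum likelihood (REML) protects the fit of a linear mixed effects model against a large number of fixed effects. We show that this protection can be lost when responses are missing at random (MAR). With $n$ subjects and $m$ nuisance fixed effects, the estimated treatment effect can have a bias of order $m/n$. We construct equations of the same form as the REML equations that are free of the nuisance effects and exactly unbiased for every design and every MAR mechanism, monotone or not. The setting is a normal model for independent subjects, with a fixed number of visits, regular and identifiable parameters of interest, and completion probabilities bounded away from zero. The equations yield root-$n$ estimators of treatment effects and variance parameters whenever $m\le c_0n$ for a sufficiently small constant $c_0$, with no sparsity or leverage condition. In stratified designs with identically distributed subjects within strata, they attain the information bound whenever $m=o(n)$. With one nuisance effect per subject, uniformly consistent estimation can be impossible. The construction is explicit, but its direct evaluation takes exponential time in general.

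*Keywords:* Ignorable missingness; Incidental parameters; Multicenter trial; Neyman–Scott problem; Restricted maximum likelihood

# 1 Introduction

Longitudinal trials are routinely analyzed by fitting a linear mixed effects model (LMM) by restricted maximum likelihood (REML; Patterson and Thompson, 1971). Two arguments support this practice. First, REML removes the fixed effects before estimating the variance parameters. It thereby avoids the inconsistency found by Neyman and Scott (1948), and its large-sample theory allows the number of fixed effects to grow (Jiang, 1996). Second, likelihood inference may ignore the missingness mechanism when the data are missing at random (MAR; Rubin, 1976), and not only when they are missing completely at random (MCAR).

Building on Kenward and Molenberghs (1998), Tang (2026) showed that the estimated fixed effects and variance parameters are asymptotically dependent under MAR. The variance estimator of Kenward and Roger (1997) can then be too small, and Tang supplied a correction. That work holds the number of fixed effects constant, and it justifies REML under MAR by the Bayesian derivation of Harville (1974). It leaves open whether REML still handles many fixed effects under MAR, and if not, whether any method can.

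This paper addresses both questions for normal models with $n$ independent subjects and $m$ nuisance fixed effects. REML can fail. In a multicenter trial with fixed center effects, its treatment estimate has a bias of order $m/n$. The bias matters once $m$ is of order $\sqrt n$, and no variance formula removes it.

Our main result is a replacement for the REML equations that is exactly unbiased under every MAR mechanism. Under regularity and identifiability conditions, and with completion probabilities bounded below, it gives root-$n$ estimators for arbitrary nuisance designs with $m$ up to a small constant multiple of $n$. The mechanism is never estimated and may differ for every subject. In stratified designs with identically distributed subjects within strata, the variance derived by Tang for fixed $m$ is attained throughout the range $m=o(n)$.

The closest earlier work concerns panel data. The bias of REML is akin to that of Nickell (1981). Bonhomme, Dano and Graham (2025) characterize moment conditions that eliminate a unit's own effect under sequential feedback. Our nuisance effects can be shared among subjects in any pattern, and the missingness need not be sequential. The leave-out estimators of Kline, Saggio and Sølvsten (2020) and Mikusheva, Sølvsten and Jing (2025) allow many controls but require them to be strictly exogenous. Under MAR, the observed rows of every control are selected by the outcomes. Higher-order orthogonal equations remove nuisance bias to a chosen finite order (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024; Bonhomme et al., 2026). In panels, their general guarantee requires the stratum size to grow as a power of the number of strata. Finally, Tang (2017) shows that REML fixed effects are unbiased when dropout is monotone, the covariance is unstructured and every covariate interacts with visit. We require none of these three features.

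Section 2 constructs the equations and gives the rate of convergence. Section 3 treats variance estimation and efficiency. Section 4 presents two examples, one in which REML fails and one in which every method fails. Section 5 discusses limitations. Proofs are in the Appendix.

# 2 Estimation with many fixed effects under MAR

## 2.1 The model and the REML equations

Consider $n$ independent subjects, each with $p$ scheduled visits. The complete response of subject $i$ is

$$Y_i=D_i\delta+X_i\alpha+e_i,\qquad e_i\mid D_i\sim N(0,\Sigma_i(\sigma)).\tag{1}$$

Subject-level random effects are absorbed in $\Sigma_i$. The parameter of interest is $\theta=(\delta',\sigma')'\in\mathbb R^q$, with true value $\theta_0$. The component $\delta$ may be absent. The observed matrix $D_i$ may be random, as when it contains a randomized treatment. The $p\times m$ matrices $X_i$ are fixed, $1\le m\le n$, and $\alpha\in\mathbb R^m$ is unrestricted. Let $V_i\subset\mathbb R^p$ be the column space of $X_i$.

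Let $R_i$ be the set of observed visits. MAR means that

$$\Pr(R_i=r\mid D_i,Y_i=y)=\pi_{ir}(D_i,y_r)\quad\text{for all } r \text{ and } y.$$

The functions $\pi_{ir}$ are unknown and need only be measurable. We use the following conditions, with a known constant $\kappa\in(0,1)$.

- **(A1) Regularity.** The parameter set $\Theta$ is compact and convex, and contains the ball of radius $\kappa$ about $\theta_0$. On $\Theta$, each $\Sigma_i$ has eigenvalues in $[\kappa,1/\kappa]$ and three continuous derivatives bounded by $1/\kappa$. Also $\|D_i\|\le1/\kappa$.
- **(A2) Identifiability.** For all $\sigma$, $\tilde\sigma$ and $t$,
$$\sum_i\|\Sigma_i(\sigma)-\Sigma_i(\tilde\sigma)\|^2\ge\kappa n|\sigma-\tilde\sigma|^2,\qquad \sum_i\min_{b\in V_i}\mathrm E|D_it-b|^2\ge\kappa n|t|^2.$$
- **(A3) Completion.** $\Pr(R_i=\{1,\dots,p\}\mid D_i)\ge\kappa$.

The second inequality in (A2) holds for every $X$ when $\delta$ consists of the effects of a treatment assigned by independent fair coin tosses. Condition (A3) allows dropout to be certain for some response histories. Throughout, $c$ and $C$ denote positive constants that depend only on $(p,q,\kappa,\Theta)$.

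Let $W_i=W_i(\sigma)$ be the inverse of the observed submatrix $\Sigma_{i,R_i}$, padded with zeros to size $p\times p$. Put $\Sigma_{ik}=\partial\Sigma_i/\partial\sigma_k$ and $Q_{ik}=W_i\Sigma_{ik}W_i$. Symbols without a subject index denote stacked or block diagonal matrices. Under MAR, the scores for the mean and covariance have mean zero. Thus at $\theta_0$, for every fixed symmetric $M$,

$$\mathrm E(W_ie_i\mid D_i)=0,\qquad \mathrm E\{e_i'W_iMW_ie_i-\operatorname{tr}(W_iM)\mid D_i\}=0.\tag{2}$$

Write $z=Y-D\delta$ and $\mathcal P=W-WX(X'WX)^-X'W$. Eliminating $\alpha$ by REML gives the equations

$$D'\mathcal Pz=0,\qquad z'\mathcal P\Sigma_k\mathcal Pz-\operatorname{tr}(\mathcal P\Sigma_k\mathcal P\Sigma)=0.\tag{3}$$

They are unbiased under MCAR. Under MAR, the matrix $(X'WX)^-$ depends on $R_i$ and hence on $e_i$, so that (2) cannot be applied.

## 2.2 Exactly unbiased equations

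The idea is easiest to see for two subjects with a common mean $\alpha\mathbf 1$. The tensor $Y_1\otimes\mathbf 1-\mathbf 1\otimes Y_2$ does not involve $\alpha$. With $w_i=\mathbf 1'W_i\mathbf 1$, its squared length in the metric $W_1\otimes W_2$ is observable and equals

$$w_2\,e_1'W_1e_1+w_1\,e_2'W_2e_2-2(\mathbf 1'W_1e_1)(\mathbf 1'W_2e_2).$$

Each term is a product of independent factors. By (2), subtracting $w_2|R_1|+w_1|R_2|$ leaves a statistic with mean zero. We now extend these tensor contrasts to an arbitrary design.

Let $\mathcal H_i=\mathbb R^{p+1}$, with $\mathbb R^p$ embedded as the first $p$ coordinates. Define

$$\mathcal H=\bigotimes_i\mathcal H_i,\qquad \mathcal H_{-i}=\bigotimes_{j\ne i}\mathcal H_j,\qquad \mathcal L=\bigoplus_i\mathcal H_{-i}.$$

Let $K_i$ be the orthogonal projector of $\mathcal L$ onto $\mathcal H_{-i}$. For $v=(v_1',\dots,v_n')'\in\mathbb R^{np}$, let $A(v):\mathcal L\to\mathcal H$ be the linear map that acts on $\mathcal H_{-i}$ by inserting $v_i$ as the $i$th tensor factor. Let $N$ be the orthogonal projector onto

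$$\{\varphi\in\mathcal L:\ A(X\alpha)\varphi=0\text{ for all }\alpha\}.$$

This space plays the role of the error contrasts, and it depends on $X$ alone. The missingness patterns enter through

$$\rho_i=\operatorname{diag}(\lambda W_i,\ 1-\lambda\operatorname{tr}W_i),\qquad \lambda=\kappa/(2p).$$

Each $\rho_i$ is positive semidefinite with unit trace. Write $\rho=\bigotimes_i\rho_i$ and $\rho_{-i}=\bigotimes_{j\ne i}\rho_j$. Define symmetric $np\times np$ matrices $P$ and $B_k$ by

$$u'Pv=\lambda^{-1}\operatorname{tr}\{\rho A(u)NA(v)'\},\qquad
u'B_kv=\sum_i\operatorname{tr}\{(Q_{ik}\otimes\rho_{-i})A(u)NK_iNA(v)'\},\tag{4}$$

where $Q_{ik}$, padded with zeros, acts on the $i$th factor. We replace (3) by the function $U(\theta)$ with components

$$U_\delta=D'Pz,\qquad U_{\sigma_k}=\tfrac12\{z'B_kz-\operatorname{tr}(B_k\Sigma)\}.\tag{5}$$

**Theorem 1** *Assume (A1). The following hold for every $n$, $X$, $\alpha$ and every collection of MAR mechanisms.*

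*(a) $U(\theta)$ is a function of the observed data. It is unchanged when a vector in the column space of $X$ is added to $Y$.*

*(b) $\mathrm E\,U(\theta_0)=0$.*

*(c) $0\preceq P\preceq\mathcal P$. If (A3) also holds, then $\mathrm E\operatorname{tr}\{(W-P)\Sigma\}\le2p^2\kappa^{-3}m$.*

For REML, the degrees of freedom spent on $\alpha$ are $\operatorname{tr}\{(W-\mathcal P)\Sigma\}\le m$. Part (c) shows that unbiasedness under all MAR mechanisms increases this bound by only a constant factor, whatever the design.

## 2.3 Root-$n$ estimation

For an arbitrary design, $U$ may vary rapidly with $\theta$. We therefore solve the equations on successively finer lattices. The positive constants $d_*,d_0,c_*,\epsilon$ below depend only on $(p,q,\kappa,\Theta)$ and are chosen in Appendix A.5.

1. Let $\theta^{(0)}$ minimize $L(\theta)=\sum_i\log\det\Sigma_{i,R_i}+z'Pz$ over a fixed finite $d_*$-net of $\Theta$.
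2. Put $d_j=d_0(1-c_*)^j$. Add to $\theta^{(j)}$ the step $\epsilon U(\theta^{(j)})/n$, truncated to length $d_j$, with $U=0$ outside $\Theta$. Round the result to the cubic lattice of side $2c_*d_j/\sqrt q$ to obtain $\theta^{(j+1)}$.
3. Stop at the first $j$ with $d_j\le n^{-1/2}$. Let $\tilde\theta$ be the projection of $\theta^{(j)}$ onto $\Theta$.

**Theorem 2** *There are constants $c_0,C>0$, depending only on $(p,q,\kappa,\Theta)$, with the following property. If (A1)–(A3) hold and $m\le c_0n$, then*

$$\Pr(\sqrt n\,|\tilde\theta-\theta_0|>x)\le C/x^2\qquad\text{for all }x>0.\tag{6}$$

*The bound is uniform over the designs, the values of $\alpha$ and the MAR mechanisms.*

The rate is the one available with complete data and known $\alpha$, so it cannot be improved. Bound (6) also gives conservative finite-sample confidence balls with radius of order $n^{-1/2}$. Crossed factors, continuous covariates and observations of leverage one are all permitted in $X$.

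# 3 Variance of the estimator

Round $\tilde\theta$ to the lattice $n^{-1/2}\mathbb Z^q$ and call the result $\bar\theta$. Let $\hat{\mathcal I}$ have $k$th column $\sqrt n\{U(\bar\theta)-U(\bar\theta+n^{-1/2}\mathbf i_k)\}$, where $\mathbf i_k$ is the $k$th unit vector. This is the analogue of the observed information. Following Le Cam's one-step method (van der Vaart, 1998, Section 5.7), set

$$\hat\theta=\bar\theta+\hat{\mathcal I}^{-1}U(\bar\theta).$$

At a residual vector $u_i$, the score of subject $i$ for $\theta$ is

$$s_i=\Big(D_i'W_iu_i;\ \tfrac12\{u_i'Q_{ik}u_i-\operatorname{tr}(W_i\Sigma_{ik})\},\ k=1,2,\dots\Big).$$

Let $G_i=(D_i,\Sigma_{i1}W_iu_i,\Sigma_{i2}W_iu_i,\dots)$. Let $\Gamma_i$ be the nonrandom $p\times q$ matrix with columns in $V_i$ that satisfies

$$X_i'\,\mathrm E\{W_i(G_i-\Gamma_i)\}=0.\tag{7}$$

In this section these quantities are evaluated at $\theta_0$ and $u_i=e_i$. The columns of $\Gamma_i$ corresponding to $\sigma$ vanish under MCAR. Under MAR they carry the dependence described by Tang (2026). Define

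$$S=\sum_i(s_i-\Gamma_i'W_ie_i),\qquad \mathcal I=\operatorname{var}(S),$$

and consider the condition

- **(A4)** $\min_\beta\sum_i\|\Gamma_i-X_i\beta\|^2=o(n)$, where $\beta$ ranges over $m\times q$ matrices.

Call the design *stratified* if the subjects are partitioned into strata and each column of $X$ is supported on one stratum. Suppose also that the subjects in each stratum share $X_i$, $\Sigma_i$, the law of $D_i$ and the mechanism. Then $\Gamma_i$ is constant within strata, and the minimum in (A4) is zero. This covers center effects and center-by-visit effects, with dropout depending arbitrarily on center, treatment and observed responses.

**Theorem 3** *Let $n\to\infty$ along models satisfying (A1)–(A3) with fixed $(p,q,\kappa,\Theta)$.*

*(a) If $m=o(n)$ and (A4) holds, then*

$$\mathcal I^{1/2}(\hat\theta-\theta_0)\to_d N(0,I_q),\qquad \hat{\mathcal I}=\mathcal I+o_p(n).$$

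*Moreover, $\mathcal I\succeq cnI_q$ and*

$$\mathcal I=\mathcal I_{\theta\theta}-\mathcal I_{\theta\alpha}\mathcal I_{\alpha\alpha}^-\mathcal I_{\alpha\theta}+o(n),\tag{8}$$

*where the blocks are those of the Fisher information for $(\theta,\alpha)$ under the true mechanisms.*

*(b) Suppose instead that the design is stratified with bounded stratum sizes and $m\le c_0n$. Then $U=\sum_aU_a$, where $U_a$ is computed from stratum $a$ alone. With $\hat V=\sum_aU_a(\bar\theta)U_a(\bar\theta)'$,*

$$\hat V^{-1/2}\hat{\mathcal I}(\hat\theta-\theta_0)\to_dN(0,I_q).$$

By (8), the estimator in (a) attains the information bound. The block of that bound for $\delta$ corresponds to Equation (14) of Tang (2026). Part (b) does not need (A4), and the mechanisms may vary within strata.

# 4 Examples

## 4.1 A multicenter trial

There are $m$ centers with $n_0\ge2$ subjects each, so that $m/n=1/n_0$. Treatments $\tau_i=\pm1$ are assigned by fair coin tosses. For subject $i$ in center $a$, the model is

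$$y_{i1}=\alpha_a+e_{i1},\qquad y_{i2}=\alpha_a+\delta\tau_i+e_{i2}.$$

The true values are $\alpha=0$, $\delta=0$ and $\Sigma_i=I_2$. Visit 1 is always observed. Visit 2 is observed with probability $\{1+\exp(-\phi\tau_iy_{i1})\}^{-1}$ for a fixed $\phi>0$. This is the form of mechanism simulated by Tang (2026). Put

$$\mu=\mathrm E(\tau_iy_{i1}\mid\text{visit 2 observed})>0,\qquad \psi=\mathrm E\{n_1/(n_0+n_1)\},\quad n_1\sim\mathrm{Bin}(n_0,1/2).$$

**Proposition 1** *(a) Fix $n_0$ and let $m\to\infty$. Fit a common covariance by REML over any compact set of positive definite matrices containing $I_2$. There is $\varepsilon>0$ such that $\Pr(|\hat\delta_{\rm REML}|>\varepsilon)\to1$.*

*(b) If the fitted covariance is a multiple of $I_2$, then along any sequence with $n\to\infty$,*

$$\hat\delta_{\rm REML}=-\frac{\mu\psi}{n_0/2-\psi}+O_p(n^{-1/2}).$$

*The first term lies between $-\mu m/n$ and $-\mu m/(2n)$.*

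The model is correctly specified. Yet in case (a), any Wald test whose standard error tends to zero has a type I error rate tending to one. In case (b), the bias is negligible only if $n_0/\sqrt n\to\infty$. In contrast, for a covariance model satisfying (A1) and (A2), Theorem 3 gives efficient inference however slowly $n_0$ grows. It also gives valid inference for each fixed $n_0\ge1/c_0$.

## 4.2 One fixed effect per subject

Let $p=2$ and $Y_i\sim N(\alpha_i\mathbf 1,vI_2)$, so that $m=n$. Visit 1 is always observed. Under MCAR, REML averages $(y_{i2}-y_{i1})^2/2$ over the completers and is root-$n$ consistent for $v$.

**Proposition 2** *Fix $0<\pi<w<1$ and $v_0>0$, and put $v_1=2v_0/(1+w^2)$. For every $n$ and every estimator $\hat v$,*

$$\sup\ \Pr\{|\hat v-v|\ge(v_1-v_0)/2\}\ge1/2.$$

*The supremum is over $v\in\{v_0,v_1\}$, all $\alpha$, and all subject-specific MAR mechanisms with completion probability $\pi$.*

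Thus the linear order of $m$ in Theorem 2 cannot be improved. The obstruction already appears in a design that causes no difficulty under MCAR.

# 5 Discussion

Ignorability of the likelihood does not make the REML equations unbiased. The distinction has no first-order effect when $m$ is fixed, as in Tang (2026), but it can decide the outcome of a trial with many small centers. Equations (5) restore exact unbiasedness and invariance under all MAR mechanisms. Under (A1)–(A3), they retain enough information for root-$n$ estimation with proportionally many fixed effects.

The results have several limits. The constant $c_0$ is not optimized. For arbitrary designs we prove a rate and a finite-sample tail bound, while the limiting distributions need the additional conditions of Theorem 3. Independence across subjects is used throughout, so crossed random effects are not covered. Direct evaluation of (4) takes time exponential in $n$. For stratified designs the cost is linear in the number of strata but exponential in their size. Faster algorithms and a study of finite-sample performance are needed before routine use.

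# Appendix: Proofs

An *array* is a vector $v=(v_i)$ in which $v_i\in\mathbb R^p$ is a function of $(D_i,e_i,R_i)$, with moments of each order bounded uniformly in $i$. It is *centered* if $X_i'\mathrm E(W_iv_i)=0$ for all $i$. The letter $\xi$ denotes a nonnegative random variable that may change from line to line. Under (A1) and (A3), $\mathrm EW_i\succeq\kappa^2I_p$ throughout $\Theta$.

## A.1 Algebra and the proof of Theorem 1

Let $T$ be an operator on $\mathcal L$ with blocks $T_{jl}:\mathcal H_{-l}\to\mathcal H_{-j}$. Let $\omega=\bigotimes_i\omega_i$, where each $\omega_i$ is $\rho_i$ or $Q_{ik}$. Expanding by blocks gives

$$\operatorname{tr}\{\omega A(u)TA(v)'\}=\sum_j(u_j'\omega_jv_j)\operatorname{tr}(\omega_{-j}T_{jj})+\sum_{j\ne l}(\omega_ju_j)'t_{jl}(\omega_lv_l).\tag{9}$$

The $p\times p$ matrix $t_{jl}$ is linear in each $\omega_i$ with $i\ne j,l$, and it does not involve subjects $j$ and $l$.

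If $T$ is a polynomial in $N$ and the $K_i$, then *the columns of $t_{jl}$ lie in $V_j$ and its rows lie in $V_l$*. To see this, let $F_j$ be the reflection of $\mathcal H_j$ that fixes $V_j$ and negates its orthogonal complement. Let it act on the $j$th factor in $\mathcal H$ and $\mathcal L$, and as the identity on the summand $\mathcal H_{-j}$. Then $F_jA(X\alpha)=A(X\alpha)F_j$. Hence $F_j$ commutes with $N$, with every $K_i$, and with $T$. It follows that $T_{jl}F_j=T_{jl}=F_lT_{jl}$ for $j\ne l$, which proves the claim.

Put $[v]=\lambda^{-1/2}\rho^{1/2}A(v)$, and give maps from $\mathcal L$ to $\mathcal H$ the Frobenius inner product and norm. By (9),

$$\langle[u],[v]\rangle=u'Wv,\qquad u'Pv=\langle[u]N,[v]N\rangle.\tag{10}$$

Fix $k$ and suppress it in $B_k$ and $Q_{ik}$. Let $J_i=W_i^{1/2}\Sigma_{ik}W_i^{1/2}$, padded with zeros, act on the $i$th factor of $\mathcal H$. Define $\mathcal J(F)=\sum_iJ_iFK_i$. This map is self-adjoint and has norm at most $\max_i\|J_i\|\le C$. Since $\rho_i^{1/2}J_i\rho_i^{1/2}=\lambda Q_i$,

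$$u'Bv=\langle\mathcal J([u]N),[v]N\rangle,\qquad \mathcal J[u]=[g]\quad\text{with } g_i=\Sigma_{ik}W_iu_i.\tag{11}$$

In particular, $P$ and $B$ have bounded operator norms.

Write

$$\Pi=I-N,\qquad \Lambda=\sum_iK_i\Pi K_i,\qquad \Omega=\Pi-\Lambda,\qquad \Delta=I-\Lambda.$$

All four operators have norm at most one, and $N=\Delta-\Omega$. The diagonal blocks of $\Omega$ vanish. Define

$$h_j=\operatorname{tr}(\rho_{-j}\Pi_{jj}),\quad M_j=\operatorname{tr}(\rho_{-j}N_{jj}^2),\quad \nu_j=\lambda\sum_{i\ne j}\operatorname{tr}\{(Q_i\otimes\rho_{-ij})\Pi_{ji}\Pi_{ij}\}.$$

None of these involves subject $j$. We have $(\Omega^2)_{jj}=\Pi_{jj}-\Pi_{jj}^2$ and $-C\rho_i\preceq\lambda Q_i\preceq C\rho_i$. Therefore

$$0\le h_j\le1,\qquad 0\le1-M_j\le2h_j,\qquad|\nu_j|\le Ch_j.\tag{12}$$

Let $Z(u,v)$ be the off-diagonal part, in the sense of (9), of $\langle\mathcal J([u]\Omega),[v]\Omega\rangle$. The blocks $\Omega_{ji}\Omega_{il}$ vanish when $i\in\{j,l\}$. Thus $Z(u,v)=\sum_{j\ne l}(W_ju_j)'c_{jl}(W_lv_l)$, with $c_{jl}$ free of subjects $j$ and $l$.

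Substitute $N=\Delta-\Omega$ in (10) and (11). The diagonal blocks of $B$ are $M_jQ_j+\nu_jW_j$, and we obtain

$$v'Pu=\sum_j(1-h_j)v_j'W_ju_j-\langle[v],[u]\Omega\rangle,\tag{13}$$

$$\begin{aligned}u'Bu-\operatorname{tr}(B\Sigma)={}&\sum_jM_j\{u_j'Q_ju_j-\operatorname{tr}(W_j\Sigma_{jk})\}+\sum_j\nu_j(u_j'W_ju_j-|R_j|)\\&-2\langle[g]\Delta,[u]\Omega\rangle+Z(u,u).\end{aligned}\tag{14}$$

The next lemma is the reason that no leverage condition is needed.

**Lemma 1** *For every realization, the sum of $h_i$ over the subjects with complete data is at most $m/(\lambda\kappa)$.*

*Proof.* In each $\mathcal H_i$, take an orthonormal basis consisting of eigenvectors of $W_i$ in $\mathbb R^p$ and the last coordinate vector. The tensor products $\varphi_s$ of these vectors are eigenvectors of $\rho$. Their eigenvalues $w_s$ sum to one.

Let $\mathcal V$ be the operator on $\mathcal L$ that equals $\rho_{-i}$ on $\mathcal H_{-i}$ if subject $i$ is complete, and is zero there otherwise. The sum to be bounded is $\operatorname{tr}(\mathcal V\Pi)$.

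The range of $\Pi$ is spanned by the vectors $A(x)'\varphi_s$, where $x$ runs over the $m$ columns of $X$. The component of such a vector in $\mathcal H_{-i}$ is a multiple of $\varphi_s$ with its $i$th factor deleted. It is zero unless the deleted factor lies in $\mathbb R^p$. For a complete subject, such a factor has $\rho_i$-eigenvalue at least $\lambda\kappa$. Hence $A(x)'\varphi_s$ lies in the span of the eigenvectors of $\mathcal V$ with eigenvalue at most $w_s/(\lambda\kappa)$.

Apply the Gram–Schmidt process to the spanning vectors in order of increasing $w_s$, discarding zero vectors. The spectral subspaces just described are nested. The unit vector $f$ arising from $(x,s)$ therefore satisfies $f'\mathcal Vf\le w_s/(\lambda\kappa)$. Summing over $(x,s)$ proves the lemma. ∎

*Proof of Theorem 1.* By (9), the forms in (4) use only observed coordinates. Since $A(X\alpha)N=0$, we have $PX=B_kX=0$. This proves (a).

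At $\theta_0$ we may therefore replace $z$ by $e$. Take $u=e$ in (13) and (14), with $v$ a column of $D$. Each summand is a product of a function of one subject, with mean zero by (2), and a function of the other subjects. This proves (b).

By (10), $0\le v'Pv\le\min_\alpha(v-X\alpha)'W(v-X\alpha)=v'\mathcal Pv$. Since $h_i$ is independent of subject $i$, Lemma 1 and (A3) give

$$\sum_i\mathrm Eh_i\le m/(\lambda\kappa^2).\tag{15}$$

Finally, $\operatorname{tr}\{(W-P)\Sigma\}=\sum_ih_i|R_i|$ by (13). This proves (c). ∎

## A.2 Variance bounds

Let $\zeta_i$ be a square-integrable vector determined by subject $i$. A function is *multi-affine* if it is affine in each $\zeta_i$ separately. A star denotes evaluation at $\zeta_i^*=\chi_i\zeta_i$, where the $\chi_i$ are uniform on $\{0,2\}$, independent of each other and of the data. The next lemma combines the decomposition of Hoeffding (1948) with a noise comparison of the kind used for Boolean functions (O'Donnell, 2014).

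**Lemma 2** *Let $\eta_j,\tilde\eta_j$ be mean-zero functions of subject $j$ with bounded second moments. Let $c_j$ and $c_{jl}$ be multi-affine and free of the subjects in their subscripts. Then*

$$\mathrm E\Big(\sum_j\eta_j'c_j\Big)^2\le C\sum_j\mathrm E|c_j^*|^2,\qquad \mathrm E\Big(\sum_{j\ne l}\eta_j'c_{jl}\tilde\eta_l\Big)^2\le C\sum_{j\ne l}\mathrm E\|c_{jl}^*\|_F^2.$$

*Proof.* Write a multi-affine $f$ as $\sum_{\mathcal S}f_{\mathcal S}$, where $f_{\mathcal S}$ is multilinear in $\zeta_i-\mathrm E\zeta_i$, $i\in\mathcal S$. These terms are orthogonal. Since $\mathrm E\zeta_i^*=\mathrm E\zeta_i$ and $\operatorname{var}\zeta_i^*\succeq2\operatorname{var}\zeta_i$,

$$\mathrm E|f^*|^2\ge\sum_{\mathcal S}2^{|\mathcal S|}\mathrm E|f_{\mathcal S}|^2.$$

The term $\eta_j'c_{j,\mathcal S}$ vanishes when any one subject in $\mathcal S\cup\{j\}$ is integrated out. Terms with different sets $\mathcal S\cup\{j\}$ are thus orthogonal, and at most $|\mathcal S|+1$ terms share a set. The Cauchy–Schwarz inequality and $s+1\le2^s$ give the first bound. In the second sum, at most $(s+2)(s+1)\le3\cdot2^s$ terms share a set, where $s=|\mathcal S|$. The same argument applies. ∎

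We take $\zeta_i$ to list $W_i$, the $Q_{ik}$, and their products with the finitely many arrays in use. Starring then multiplies $W_i$ and $Q_{ik}$ by $\chi_i$, and leaves the arrays and $J_i$ unchanged. Since $2\lambda\operatorname{tr}W_i\le1$, each $\rho_i^*$ is still positive semidefinite with unit trace. Relations (9)–(12) therefore hold after starring. Also, $\mathrm Eh_j^*=\mathrm Eh_j$ by multi-affinity.

**Lemma 3** *Assume (A1) and (A3). Let $u,v$ be centered arrays, $g$ any array, and $b$ a nonrandom vector with $b_i\in V_i$.*

*(a) Let $w_j$ be $h_j$, $1-M_j$ or $\nu_j$, and let $\eta_j$ be scalar and as in Lemma 2. Then $\mathrm E(\sum_jw_j\eta_j)^2\le Cm$. Also, $\sum_jh_j\le Cm+\xi$ with $\mathrm E\xi^2\le Cm$.*

*(b) The second moments of $\langle[v],[u]\Omega\rangle$, $Z(u,u)$ and $\langle[g]\Lambda,[u]\Omega\rangle$ are at most $Cm$.*

*(c) The second moments of $b'Pu$, $\langle[u]\Delta,[b]N\rangle$ and $\langle[u]\Omega,\mathcal J([b]N)\rangle$ are at most $C|b|^2$.*

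*Proof.* The first claim in (a) follows from Lemma 2, (12) and (15). For the second, take $\eta_j$ to be the completion indicator minus its mean, and use Lemma 1 and (A3).

Next consider the last quantity in (b) and the three in (c). By (9), each equals $F(u)$ for a linear form $F(x)=\sum_jc_j'W_jx_j$. Here $c_j\in V_j$ is multi-affine and free of subject $j$. By the Cauchy–Schwarz inequality and (10),

$$|F^*(x)|\le a\,(x'W^*x)^{1/2}\quad\text{for all }x.$$

In (c) we may take $a=C|b|$. In (b) we may take $a^2=\sum_jh_j^*g_j'W_j^*g_j$, which has mean at most $Cm$. Choosing $x=c^*$ gives $\sum_jc_j^{*\prime}W_j^*c_j^*\le a^2$. Since $W_j^*$ is independent of $c_j^*$, it follows that $\sum_j\mathrm E|c_j^*|^2\le C\,\mathrm Ea^2$. Now apply Lemma 2, with $\eta_j$ the projection of $W_ju_j$ onto $V_j$.

The first two quantities in (b) are the off-diagonal parts of the symmetric forms $\langle[x]\Pi,[y]\Pi\rangle$ and $\langle\mathcal J([x]\Omega),[y]\Omega\rangle$. At $y=x$, each is bounded in absolute value by $C\|[x]T\|^2$, with $T=\Pi$ or $T=\Omega$ respectively.

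After starring, use the coordinates $(W^*)^{1/2}x$. The matrix $\mathcal M$ of the form $\|[x]^*T\|^2$ satisfies $0\preceq\mathcal M\preceq I$. By (9), $\operatorname{tr}\mathcal M\le p\sum_jh_j^*$. A symmetric matrix between $-C\mathcal M$ and $C\mathcal M$ equals $\mathcal M^{1/2}\mathcal M_0\mathcal M^{1/2}$ with $\|\mathcal M_0\|\le C$. Its squared Frobenius norm is thus at most $C^2\operatorname{tr}\mathcal M$. The off-diagonal coefficients therefore satisfy

$$\sum_{j\ne l}\|(W_j^*)^{1/2}c_{jl}^*(W_l^*)^{1/2}\|_F^2\le C\sum_jh_j^*.$$

Taking expectations and using independence gives $\sum_{j\ne l}\mathrm E\|c_{jl}^*\|_F^2\le Cm$. Lemma 2 applies after projecting onto $V_j$ and $V_l$ as before. ∎

## A.3 The information is of order $n$

From here through A.6, assume (A1)–(A3). Fix a nonrandom $\theta\in\Theta$, and put $t=\theta_0-\theta$ and $d=|t|$. Write

$$z_i-X_i\alpha=e_i+D_i(\delta_0-\delta)=u_i+b_i,$$

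where $b_i=b_i(\theta)\in V_i$ is the unique nonrandom vector that makes $u$ centered. Evaluate $s_i$, $G_i$ and $\Gamma_i$ at $(\theta,u_i)$. The quantities $S$ and $\mathcal I$ remain at $\theta_0$.

Since $\mathrm EW_i\succeq\kappa^2I_p$, the function $b_i$ is bounded and has three bounded derivatives. By (2), $b_i(\theta_0)=0$. Differentiating $X_i'\mathrm E(W_iu_i)=0$ and using (7) gives $\partial b_i/\partial\theta'=-\Gamma_i$. Hence

$$b_i=\Gamma_it+O(d^2),\qquad |b|^2\le Cnd^2.\tag{16}$$

Define

$$L_1(\theta)=\sum_i(\log\det\Sigma_{i,R_i}+u_i'W_iu_i),\qquad \mathcal D(\theta)=\tfrac12\mathrm E\{L_1(\theta)-L_1(\theta_0)\}.$$

**Lemma 4** *We have $cnd^2\le\mathcal D(\theta)\le Cnd^2$ and $\mathcal I\succeq cnI_q$. Also, $\sum_i\mathrm Es_i=\mathcal It+O(nd^2)$.*

*Proof.* Given $D_i$, the contribution of subject $i$ to $\mathcal D$ is a Kullback–Leibler divergence between two observed-data laws with the same mechanism. The underlying normal laws have covariances $\Sigma^0=\Sigma_i(\sigma_0)$ and $\Sigma^1=\Sigma_i(\sigma)$. Their means differ by $a_i=D_i(\delta-\delta_0)+b_i$.

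Let $l(Y_i)$ be the logarithm of the second complete-data density divided by the first. Bound the divergence below by the squared Hellinger distance, and keep only the complete pattern. This gives the lower bound

$$\mathrm E\{\pi_{i,\rm complete}(D_i,Y_i)(1-e^{l/2})^2\mid D_i\}.$$

The function $l$ is a polynomial of degree at most two in a standard normal vector. Nonzero polynomials vanish with probability zero, and the $L^2$ unit sphere of these polynomials is compact. Hence, given $D_i$, $\Pr(|l|<c\|l\|_2)\le\kappa/2$ for some $c=c(p,\kappa)$. By (A3), the divergence is at least $c\min(\operatorname{var}l,1)$. Now

$$\operatorname{var}l=\tfrac12\|I-(\Sigma^0)^{1/2}(\Sigma^1)^{-1}(\Sigma^0)^{1/2}\|_F^2+|(\Sigma^0)^{1/2}(\Sigma^1)^{-1}a_i|^2.$$

This is at most $C$ and at least $c(\|\Sigma^1-\Sigma^0\|^2+|a_i|^2)$. Averaging over $D_i$, summing, and using (A2) gives $\mathcal D\ge cnd^2$.

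The function $\mathcal D/n$ has three bounded derivatives and is minimized at the interior point $\theta_0$. This gives the upper bound and $\nabla^2\mathcal D(\theta_0)\succeq cnI_q$.

Each $b_i$ minimizes the subject's expected contribution over $V_i$, so $\nabla\mathcal D=-\sum_i\mathrm Es_i$. At $\theta_0$, the Hessian of that minimized contribution is the Schur complement for $\theta$ in the subject's information for $(\theta,b_i)$. By (7) and the information identity, it equals $\operatorname{var}(s_i-\Gamma_i'W_ie_i)$. Thus $\nabla^2\mathcal D(\theta_0)=\mathcal I$, and Taylor's theorem completes the proof. ∎

## A.4 Expansion of the estimating function

Call a random quantity *negligible* if its norm is at most

$$Cnd\big(d+\sqrt{m/n}\big)+\xi,\qquad\text{with }\mathrm E\xi^2\le C(m+nd^2).$$

Write $\simeq$ for equality up to a negligible term.

**Lemma 5** $U(\theta)\simeq S+\mathcal It+\Gamma'P(u+b)$.

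*Proof.* By invariance, replace $z$ with $u+b$. Consider one component of $\theta$. Let $g$ and $\gamma$ be the corresponding columns of $G$ and $\Gamma$, and let $s_i$ denote the corresponding score. By (7), $f=g-\gamma$ is centered.

Lemma 3(a) shows that $\sum_jw_j\eta_j$ is negligible whenever $\eta_j$ is a function of subject $j$ with bounded variance and mean $O(d)$. By (2) and smoothness, this applies to $s_j$, $f_j'W_ju_j$, $\gamma_j'W_ju_j$ and $u_j'W_ju_j-|R_j|$.

For a component of $\delta$, Equation (13) and Lemma 3(b,c) give

$$g'P(u+b)=\gamma'P(u+b)+f'Pu+f'Pb\simeq\gamma'P(u+b)+f'Wu.$$

Here $f'Wu=\sum_i(s_i-\gamma_i'W_iu_i)$.

For a component of $\sigma$, use $[g]\Delta=[\gamma]+[f]-[g]\Lambda$ in (14). Lemma 3(b) and then (13) give

$$\tfrac12\{u'Bu-\operatorname{tr}(B\Sigma)\}\simeq\sum_is_i-\langle[\gamma],[u]\Omega\rangle\simeq\sum_i(s_i-\gamma_i'W_iu_i)+\gamma'Pu.$$

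The term $b'Bb$ is $O(nd^2)$. By (11), the cross term is

$$u'Bb=\gamma'Pb-\langle[\gamma]\Lambda,[b]N\rangle+\langle[f]\Delta,[b]N\rangle-\langle[u]\Omega,\mathcal J([b]N)\rangle.$$

The last two terms are negligible by Lemma 3(c). The second is at most $C\sqrt n\,d\,(\sum_jh_j)^{1/2}$ in absolute value. By Lemma 3(a), $(\sum_jh_j)^{1/2}\le C\sqrt m+C\xi/\sqrt m$ with $\mathrm E\xi^2\le Cm$. So this term is negligible as well.

Collecting the components,

$$U(\theta)\simeq\sum_i(s_i-\Gamma_i'W_iu_i)+\Gamma'P(u+b).$$

The sum has mean $\mathcal It+O(nd^2)$ by Lemma 4 and the centering of $u$. Its summands are independent and Lipschitz in $\theta$ in $L^2$. Its difference from $S$ therefore has variance $O(nd^2)$. ∎

## A.5 Proof of Theorem 2

By (16) and $P\succeq0$, we have $t'\Gamma'Pb\ge b'Pb-Cnd^3\ge-Cnd^3$. Also, $|\Gamma'Pb|\le Cnd$. Lemma 3(c) gives $\mathrm E|\Gamma'Pu|^2\le Cn$.

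By Lemmas 4 and 5, we can choose $d_0\le\kappa$ and $c_0$ so that, for $d\le d_0$ and $m\le c_0n$,

$$t'U(\theta)\ge c_1nd^2-d\,\xi_\theta,\qquad|U(\theta)|\le C_1nd+\xi_\theta,\qquad\mathrm E\xi_\theta^2\le Cn.\tag{17}$$

We may assume $c_1\le1\le C_1$.

*The initial value.* For each $\theta\in\Theta$,

$$L(\theta)=L_1(\theta)-u'(W-P)u+2b'Pu+b'Pb.$$

By (13) and Lemma 3, $0\le u'(W-P)u\le Cm+\xi$ with $\mathrm E\xi^2\le Cm$. Also, $\operatorname{var}L_1\le Cn$ and $\mathrm E(b'Pu)^2\le Cn$. Lemma 4 now gives

$$cnd^2-Cm-\xi\le L(\theta)-\mathrm EL_1(\theta_0)\le Cnd^2+\xi,\qquad\mathrm E\xi^2\le Cn.$$

By Chebyshev's inequality, $\xi\le nd_*^2$ at every point of the finite net, except with probability $O(1/n)$. On this event, $|\theta^{(0)}-\theta_0|^2\le C(d_*^2+m/n)$, with $C$ free of $d_*$. Choose $d_*$ small and reduce $c_0$ so that this bound is at most $d_0^2$.

*The iteration.* Set $\epsilon=c_1/\{2(C_1+1)^2\}$ and $c_*=\epsilon c_1/4$. Suppose that $|\theta-\theta_0|\le d_j$ and $\xi_\theta\le c_1nd_j/4$. By (17), the step is not truncated, and

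$$|\theta+\epsilon U(\theta)/n-\theta_0|^2\le\{1-2\epsilon c_1+\epsilon c_1/2+\epsilon^2(C_1+1)^2\}d_j^2=(1-4c_*)d_j^2.$$

Rounding adds at most $c_*d_j$, so the next iterate is within $d_{j+1}$ of $\theta_0$.

At stage $j$, at most $C$ points of the current net or lattice lie within $d_j$ of $\theta_0$, and these points are nonrandom. Chebyshev's inequality and a union bound give

$$\Pr(|\theta^{(j)}-\theta_0|>d_j)\le\frac Cn+\sum_{l<j}\frac C{nd_l^2}\le\frac C{nd_j^2}.$$

All later steps together move the iterate by at most $\sum_{l\ge j}2d_l\le Cd_j$. Projection onto $\Theta$ cannot increase the distance to $\theta_0$. Hence $\Pr(|\tilde\theta-\theta_0|>C_2d_j)\le C/(nd_j^2)$ at every stage up to the last, for a constant $C_2$.

The $d_j$ decrease geometrically to at most $n^{-1/2}$. This proves (6) for $C_2\le x\le C_2d_0\sqrt n$. For smaller $x$, it holds after enlarging $C$. For larger $x$, use $j=0$ and the boundedness of $\Theta$. ∎

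## A.6 Proof of Theorem 3

(a) Take any nonrandom sequence $\theta=\theta_0+O(n^{-1/2})$. By (A4) and the Lipschitz continuity of $\Gamma_i$, there is $\beta$ such that $\Gamma^\circ=\Gamma(\theta)-X\beta$ has squared Frobenius norm $o(n)$. The columns of its $i$th block lie in $V_i$. Since $PX=0$ and $|b|=O(1)$, Lemma 3(c) gives

$$\Gamma'P(u+b)=\Gamma^{\circ\prime}P(u+b)=o_p(\sqrt n).$$

Lemma 5 becomes

$$U(\theta)=S+\mathcal I(\theta_0-\theta)+o_p(\sqrt n).\tag{18}$$

By Theorem 2, with probability arbitrarily close to one, $\bar\theta$ lies in a nonrandom set containing a bounded number of lattice points. So (18) also holds at $\bar\theta$ and at $\bar\theta+n^{-1/2}\mathbf i_k$. It follows that

$$\hat{\mathcal I}=\mathcal I+o_p(n),\qquad \hat\theta-\theta_0=\mathcal I^{-1}S+o_p(n^{-1/2}).$$

Lemma 4 and Lyapunov's theorem give the normal limit.

At $\theta_0$, the variable $s_i-\Gamma_i'W_ie_i$ is uncorrelated with $x'W_ie_i$ for every $x\in V_i$. Also, $\operatorname{var}(W_ie_i)=\mathrm EW_i$. Hence

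$$\operatorname{var}\Big(\sum_is_i-\beta'X'We\Big)=\mathcal I+(\Gamma-X\beta)'(\mathrm EW)(\Gamma-X\beta).$$

The Schur complement in (8) is the minimum of the left side over $\beta$ in the positive semidefinite order. Condition (A4) gives (8).

(b) If a column $x$ is supported on stratum $a$, the range of $A(x)'$ is the corresponding range for that stratum alone, tensored with the spaces of all other subjects. Thus $N$ has no blocks between strata, and it acts as the identity on factors outside the stratum. Since $\operatorname{tr}\rho_i=1$, Equation (4) gives $U=\sum_aU_a$.

The $U_a$ are independent, and they have mean zero at $\theta_0$. The strata have bounded size. Therefore the suprema over $\Theta$ of $U_a$ and its first two derivatives have bounded moments of every order. Taylor's theorem gives (18), with $U(\theta_0)$ in place of $S$ and $\mathcal A=-\partial\mathrm EU(\theta_0)/\partial\theta'$ in place of $\mathcal I$.

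Taking expectations in (17) gives $t'\mathcal At\ge c_1nd^2-O(nd^3)-O(d\sqrt n)$. Fixing a small $d$ shows that $t'\mathcal At\ge c_1n|t|^2/2$ for all $t$ and all large $n$.

Theorem 1(b) holds at every true parameter value with the mechanisms held fixed. Differentiating this identity gives $\mathcal A=\operatorname{cov}\{U(\theta_0),\sum_is_i\}$. By the Cauchy–Schwarz inequality, $\operatorname{var}U(\theta_0)\succeq cnI_q$.

Finally, $\hat V=\operatorname{var}U(\theta_0)+o_p(n)$ by the law of large numbers and the derivative bounds. Also, $\hat{\mathcal I}(\hat\theta-\theta_0)=U(\theta_0)+o_p(\sqrt n)$. Lyapunov's theorem completes the proof. ∎

## A.7 Proofs of the propositions

*Proof of Proposition 1.* Let $r_i$ indicate that visit 2 is observed. The pair $(\tau_ie_{i1},r_i)$ is independent of $\tau_i$. The symmetry of the logistic function gives $\Pr(r_i=1)=1/2$ and $\mathrm E(e_{i1}^2\mid r_i)=1$. Given all the $r_i$, the errors thus have mean zero and identity covariance.

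Work within one center, with $\Sigma_i=I_2$ and $n_1=\sum_ir_i$. Then

$$D'\mathcal Pe=\sum_ir_i\tau_ie_{i2}-\frac{(\sum_ir_i\tau_i)\sum_j(e_{j1}+r_je_{j2})}{n_0+n_1},\qquad D'\mathcal PD=n_1-\frac{(\sum_ir_i\tau_i)^2}{n_0+n_1}.$$

The means are $-\mu\psi$ and $n_0/2-\psi$, and both variances are $O(n_0)$. Summing over centers and taking the ratio proves the expansion in (b). The stated bounds follow from $1/4\le\psi\le1/3$.

For (a), let $F(\delta,\Sigma)$ be minus twice the log likelihood of the within-center error contrasts. The REML fit minimizes $F+\log(D'\mathcal PD)$, and the second term is $\log m+O_p(1)$ uniformly in $\Sigma$. By the uniform law of large numbers, $F/m$ converges on compact sets to a continuous function $f$.

The function $f(0,\cdot)$ involves the errors only through their second moments given the $r_i$. These are the same as under MCAR, so $f(0,\cdot)$ is minimized at $I_2$. The means computed above give

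$$\min_\delta f(\delta,I_2)=f(0,I_2)-\frac{\mu^2\psi^2}{n_0/2-\psi}<\min_\Sigma f(0,\Sigma).$$

By uniform continuity, the strict inequality persists when the right side is also minimized over $|\delta|\le\varepsilon$, for some $\varepsilon>0$. This proves (a). ∎

*Proof of Proposition 2.* In model 0, let $v=v_0$ and observe visit 2 with constant probability $\pi$. In model 1, let $v=v_1$ and observe it with probability

$$\frac\pi w\exp\Big\{-\frac{(w^{-2}-1)(y_{i1}-\alpha_i)^2}{2v_1}\Big\}.$$

For each fixed $\alpha_i$, this is a MAR mechanism with completion probability $\pi$. Among completers, $e_{i1}\sim N(0,w^2v_1)$, and hence $y_{i2}-y_{i1}\sim N(0,2v_0)$. The pair $(r_i,r_i(y_{i2}-y_{i1}))$ therefore has the same law in both models.

Give the $\alpha_i$ independent uniform priors on $[-T,T]$. In both models, $(e_i,r_i)$ is independent of $\alpha_i$. Given $(e_i,r_i)$, the law of $y_{i1}$ is within total variation distance $|e_{i1}|/(2T)$ of the uniform law on $[-T,T]$. The two mixture laws of the observed data are thus within $O(n/T)$ of each other.

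The two prior-averaged error probabilities of $\hat v$ consequently sum to at least $1-O(n/T)$. Letting $T\to\infty$ proves the claim. ∎
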